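# How much can sandwich steps and blocking gain in the Normal-Gamma Bayesian shrinkage model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three Markov chains are available for Normal-Gamma regression with $n$ observations, $p$ predictors and shape parameter $a$: a three-block Gibbs sampler, a two-block Gibbs sampler, and a Haar PX-DA sandwich version of the latter. Zhang and Khare ranked them by qualitative spectral properties. We study how large the differences can be. The gain of the sandwich step is the largest factor by which it reduces the summed autocorrelations of a square integrable function. For $a>1/2$, we show that the supremum of the gain over all data sets has exact order $1+\sqrt{n/p}$. If also $p\to\infty$ with $n\ge\max\{1,4a-2\}p$, this supremum is asymptotic to $\frac12+\frac12\sqrt{1+4n/((2a-1)p)}$. For general $a$, it is finite when $2pa>\min(n,p)$ and infinite when $2pa<\min(n,p)-1$. For $a>1/2$ and $n>4$, the largest possible gain from blocking has order $1+p/n$. Finally, blocking can hurt. With one predictor of fixed norm, any $a>1/2$, large $n$ and a weak nonzero sample correlation, the three-block sampler converges at a strictly faster geometric rate than the trace class two-block sampler.

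**Keywords:** Data augmentation, sandwich algorithm, Normal-Gamma model, Bayesian lasso, autocorrelation time.

## 1. Introduction

Continuous shrinkage priors are a standard tool for regression with many predictors, and the resulting posteriors are usually explored by Gibbs sampling. Two common ways to accelerate a Gibbs sampler are to merge blocks and to insert a parameter expansion step. A user needs to know how much each can deliver. We study this question for the Normal-Gamma model of Griffin and Brown [6], in the form used by Zhang and Khare [24]:

$$
\begin{aligned}
y\mid\beta,\sigma^2,\tau&\sim\mathcal N_n(X\beta,\sigma^2I_n), &\beta\mid\sigma^2,\tau&\sim\mathcal N_p(0,\sigma^2D_\tau),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi), &\tau_j&\overset{\text{iid}}\sim\text{Gamma}(a,b).
\end{aligned}\tag{1}
$$

Here $D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_p)$ and $b$ is a rate. The hyperparameters $a,b,\xi>0$ and $\alpha\ge0$ are fixed, and we write $\nu=n+2\alpha$. The case $a=1$ is the Bayesian lasso [16].

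Put $\theta=(\beta,\sigma^2)$. Each of the following chains begins an iteration by drawing $\tau$ given $\theta$.

- The three-block chain $\tilde\Phi$ then draws $\beta$ given $(\sigma^2,\tau)$, followed by $\sigma^2$ given $(\beta,\tau)$.
- The two-block chain $\Phi$ then draws $\theta$ given $\tau$.
- The Haar PX-DA sandwich chain $\Phi^*$ first redraws $\sum_j\tau_j$ given the direction $\omega=\tau/\sum_j\tau_j$, with $\theta$ integrated out. It then draws $\theta$ given the new $\tau$.

Pal and Khare [15] proved that $\tilde\Phi$ is geometrically ergodic. Extending lasso results in [19], Zhang and Khare [24] proved that $\Phi$ is trace class exactly when $a>1/2$, while $\tilde\Phi$ is never Hilbert-Schmidt. In the trace class case, results of Khare and Hobert [10] show that the eigenvalues of $\Phi^*$ are dominated by those of $\Phi$. On this basis and on numerical evidence, [24] recommends $\Phi$ over $\tilde\Phi$. Whether the sandwich step repays its cost is left undecided there.

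The goal of this paper is to find how far these comparisons can be strengthened. We measure a chain by the summed autocorrelations of a function. Let $\Gamma_{n,p}$ be the largest factor by which the sandwich step reduces this sum, over all functions and all data sets of the given size. Our main result (Theorems 1 and 2) is that, for $a>1/2$,

$$
\Gamma_{n,p}\asymp1+\sqrt{n/p},
$$

and that, when $p\to\infty$ with $n\ge\max\{1,4a-2\}p$,

$$
\Gamma_{n,p}\sim\frac12+\frac12\sqrt{1+\frac{4n}{(2a-1)p}} .
$$

The upper bound is non-asymptotic, and it gives lower bounds on the eigenvalues of $\Phi^*$. For example, for the Bayesian lasso with $\alpha=0$ and $n\le2p-4$, the gain never exceeds $2$. In contrast, $\Gamma_{n,p}=\infty$ when $2pa<\min(n,p)-1$ (Theorem 3). For $p\le n$, the transition is therefore within $1/(2p)$ of the trace class threshold $a=1/2$. Unbounded gains occur only where the trace class theory does not apply.

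Blocking helps in the opposite regime. For $a>1/2$ and $\nu>4$, it gains at most a factor $\frac43\{1+p/(\nu-2)\}$, and this is attained up to the constant $4/3$ (Theorem 4). So when $a>1/2$ and $n\asymp p$, the three chains are equivalent up to constants, for every data set and every function. Moreover, the spectral comparison in [24] cannot be upgraded to a comparison of convergence rates. For every $a>1/2$, Theorem 5 gives data with $p=1$ on which $\tilde\Phi$ is strictly faster than $\Phi$.

We now describe related work. The theory of sandwich algorithms [13, 7, 10] shows that the extra step does no harm, but does not limit its benefit. Scott [22] observed only modest gains from a different parameter expansion in shrinkage models. The mixing time bounds in [11, 4] concern lasso-type chains without the sandwich step. To our knowledge, no data-uniform bound on the gain was known for model (1).

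Our reduction to a comparison on each ray is an instance of the decomposition principle in [1, 17]. On a ray we combine the Cramér-Rao inequality with the Brascamp-Lieb inequality [2]. The model-specific point is a matching pair of formulas for the Fisher information and the curvature along the ray.

For blocking, Liu, Wong and Kong [12] compare operator norms, and Mak and Hobert [14] study the inheritance of spectral gaps. Roberts and Sahu [21] discuss Gaussian targets for which blocking worsens the rate. The role of $p/(n+p-2)$ for three-block regression samplers was identified by Rajaratnam and Sparks [18].

Section 2 collects the relevant densities and operators. Section 3 bounds the gain of the sandwich step, and Section 4 constructs the extremal data sets. Section 5 treats the three-block sampler, and Section 6 discusses the results. Auxiliary propositions are proved in the Appendix.

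## 2. Form of relevant densities and operators

Expectations are taken under the posterior unless stated otherwise. Define

$$
\gamma=\beta/\sigma,\qquad A_\tau=X^TX+D_\tau^{-1},\qquad R_\tau=2\xi+y^T(I+XD_\tau X^T)^{-1}y,\qquad g(\tau)=\prod_j\tau_j^{a-1}e^{-b\tau_j}.
$$

Standard conjugate calculations give the following.

- The marginal density of $\tau$ is
$$
\pi(\tau)\propto g(\tau)\det(I+XD_\tau X^T)^{-1/2}R_\tau^{-\nu/2}.\tag{2}
$$
- With $\tau$, $G\sim\chi^2_\nu$ and $z\sim\mathcal N_p(0,I)$ independent,
$$
\sigma^2=R_\tau/G,\qquad\beta=A_\tau^{-1}X^Ty+\sigma A_\tau^{-1/2}z.\tag{3}
$$
- The conditional law of $\tau$ given $\theta$ depends only on $\gamma_1^2,\dots,\gamma_p^2$.

Let $P,Q,S,Q_\sigma,Q_\beta$ be the conditional expectations given $\theta$, $\tau$, $\omega$, $(\sigma^2,\tau)$ and $(\beta,\tau)$, respectively. They are orthogonal projections in $L^2$ of the joint posterior. Let $L_0^2$ be the subspace of mean zero functions of $\theta$. The Markov operators of $\Phi,\Phi^*,\tilde\Phi$ on $L^2_0$ are

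$$
K=PQ,\qquad K^*=PS,\qquad\tilde K=PQ_\sigma Q_\beta .
$$

The star does not denote an adjoint. The operators $K$ and $K^*$ are positive and self-adjoint, with Dirichlet forms

$$
\mathcal E(f)=E\operatorname{Var}(f\mid\tau),\qquad\mathcal E^*(f)=E\operatorname{Var}(f\mid\omega)=\mathcal E(f)+E\operatorname{Var}(Qf\mid\omega).\tag{4}
$$

For nonzero $f\in L_0^2$, the summed autocorrelation of the stationary chain $\Phi$ is

$$
T(f)=\sum_{m\ge0}\langle f,K^mf\rangle/\|f\|^2 .
$$

The asymptotic variance of the ergodic average is $\{2T(f)-1\}\|f\|^2$. Define $T^*(f)$ and $\tilde T(f)$ in the same way. The spectral theorem gives

$$
\|f\|^2T(f)=\sup_u\{2\langle f,u\rangle-\mathcal E(u)\},\qquad\mathcal E(u)=\sup_f\{2\langle f,u\rangle-\|f\|^2T(f)\},\tag{5}
$$

and likewise for $K^*$. In particular, $1\le T^*\le T$.

The *gain* $\Gamma(X,y)$ is the smallest constant such that $T(f)\le\Gamma T^*(f)$ for all $f$. By (5), it is also the smallest constant such that

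$$
\mathcal E^*(f)\le\Gamma\,\mathcal E(f)\quad\text{for all }f.\tag{6}
$$

We set $\Gamma_{n,p}=\sup\{\Gamma(X,y):X\in\mathbb R^{n\times p},\ y\in\mathbb R^n\}$.

## 3. Properties of the sandwich Markov chain

Let $r=\operatorname{rank}(X)$. For $h>r$, let $c(h)$ be the positive root of

$$
hc=p+r(c-1)_++\frac{\nu}{1+c}.\tag{7}
$$

The root exists and is unique, because $hc-r(c-1)_+$ increases strictly from $0$ to $\infty$.

**Theorem 1.** *Suppose that $2pa>r$. For every $y$,*

$$
\Gamma(X,y)\le1+\Big\{1+4\Big(1+\frac{2}{2pa-r}\Big)^2\Big\}\,c(2pa).\tag{8}
$$

*If $2pa>r+2$, then*

$$
\Gamma(X,y)\le1+c(2pa-2).\tag{9}
$$

*In particular, if $(2a-1)p>2$, then*

$$
\Gamma_{n,p}\le\max\Big\{2,\ \frac12+\frac12\sqrt{1+\frac{4\nu}{(2a-1)p-2}}\Big\}.\tag{10}
$$

*For $a>1/2$, the ordered eigenvalues $\lambda_i$ of $K$ and $\lambda_i^*$ of $K^*$ satisfy $\lambda_i^*\ge1-\Gamma(X,y)(1-\lambda_i)$ for all $i$.*

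*Proof.* Fix $\omega$ and write $\tau=e^t\omega$. Primes denote derivatives in $t$. We compute the curvature of the law of $t$ and the information that $\theta$ carries about $t$, and then compare them.

**Step 1: Curvature.** By (2), the density of $t$ given $\omega$ is proportional to $e^{-U(t)}$, where

$$
U(t)=be^t-pat-\ell(t),\qquad\ell(t)=-\tfrac12\log\det(I+e^tXD_\omega X^T)-\tfrac\nu2\log R_\tau .
$$

Let $d_1,\dots,d_n$ be the eigenvalues of $XD_\omega X^T$, and let $y_i$ be the coordinates of $y$ in an orthonormal eigenbasis. Put

$$
w_i=\frac{e^td_i}{1+e^td_i},\qquad q_i=\frac{y_i^2(1-w_i)}{R_\tau},\qquad k=\sum_iq_iw_i,\qquad k_2=\sum_iq_iw_i^2,\qquad s=\sum_iw_i^2 .
$$

At most $r$ of the $w_i$ are nonzero, so $0\le s\le r$. Since $R_\tau=2\xi+\sum_iy_i^2(1-w_i)$, we have $\sum_iq_i\le1$. Hence $k\le1$ and, by Cauchy-Schwarz, $k^2\le k_2$.

From $w_i'=w_i(1-w_i)$ we get $R_\tau'/R_\tau=-k$ and $R_\tau''/R_\tau=2k_2-k$. Therefore

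$$
2\ell'=-\sum_iw_i+\nu k,\qquad2\ell''=-\sum_iw_i(1-w_i)+\nu(k-2k_2+k^2).
$$

The function $C=U''-U'=pa+\ell'-\ell''$ thus satisfies

$$
2C=2pa-s+\nu(2k_2-k^2)\ \ge\ 2pa-s+\nu k^2 .\tag{11}
$$

**Step 2: Information.** Let $W=\frac12\gamma^TD_\tau^{-1}\gamma=\frac12e^{-t}\gamma^TD_\omega^{-1}\gamma$. As a function of $t$, the conditional density $\pi(\theta\mid\tau)$ is proportional to $\exp\{-W-pt/2-\ell(t)\}$. This is an exponential family with score $W-p/2-\ell'$. The score has mean zero, so

$$
E(\gamma^TD_\tau^{-1}\gamma\mid\tau)=p+2\ell'\le p+\nu.\tag{12}
$$

Differentiating $E(W\mid\tau)=p/2+\ell'$ gives $\operatorname{Var}(W\mid\tau)-E(W\mid\tau)=\ell''$. Hence the Fisher information $J=\operatorname{Var}(W\mid\tau)=p/2+\ell'+\ell''$ satisfies

$$
2J=p-\sum_iw_i(2-w_i)+\nu(2k-2k_2+k^2)\ \le\ p-s+\nu(2k-k^2).\tag{13}
$$

**Step 3: Comparison.** Let $h>r$ and $c=c(h)$. Since $2k-(1+c)k^2\le1/(1+c)$, equations (13) and (7) give

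$$
2J-c(h-s+\nu k^2)\le p+(c-1)s+\frac\nu{1+c}-ch\le0 .
$$

By (11), $J\le c(2pa)\,C$. If $2pa>r+2$, then also $J\le c(2pa-2)\,(C-1)$.

Let $f$ be a bounded function of $\theta$, and put $F(t)=E(f\mid\tau)$. Then $F'=\operatorname{Cov}(f,W\mid\tau)$, so $F'^2\le J\operatorname{Var}(f\mid\tau)$. By (11), $C\ge pa-r/2$. When $2pa>r+2$, Proposition A1(i) gives

$$
\operatorname{Var}(F\mid\omega)\le E\Big[\frac{F'^2}{C-1}\,\Big|\,\omega\Big]\le c(2pa-2)\,E[\operatorname{Var}(f\mid\tau)\mid\omega].
$$

Average over $\omega$ and use (4) and (6). Since bounded functions are dense, this proves (9). The same argument with Proposition A1(ii) proves (8).

Finally, if $h>p$ and $c=c(h)\ge1$, then (7) and $r\le p$ give

$$
c(1+c)\le\nu/(h-p).\tag{14}
$$

This yields (10). The eigenvalue bound follows from (6) and the min-max principle. $\square$

The Haar step is at least as efficient as every PX-DA step based on the same scale group [7]. The bounds on $T/T^*$ therefore apply to those algorithms too.

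## 4. Examples

### 4.1. Data sets attaining the bound

**Theorem 2.** *Let $a>1/2$.*

*(i) There are constants $C_1,C_2>0$, depending only on $a$ and $\alpha$, such that for all $n$ and $p$,*
$$
C_1(1+\sqrt{n/p})\le\Gamma_{n,p}\le C_2(1+\sqrt{n/p}).
$$

*(ii) If $p\to\infty$ with $n\ge\max\{1,4a-2\}p$, then*
$$
\Gamma_{n,p}\sim\frac12+\frac12\sqrt{1+\frac{4n}{(2a-1)p}} .
$$

*Proof.* The upper bounds follow from (8), (14) and (10). Since $\Gamma_{n,p}\ge1$, it suffices to prove the lower bounds for $p\le n$. We use one predictor that carries a signal, and $p-1$ predictors whose coefficients are forced to be near zero.

**Step 1: The data.** Let the columns of $X$ be $xe_1,Me_2,\dots,Me_p$, where the $e_j$ are coordinate vectors, and let $y=Ye_1$. Put $u=x^2\tau_1$, $w=u/(1+u)$ and $f=x\gamma_1$. Let $M,Y\to\infty$ with $x$ fixed. By (2), (3), monotone convergence and Scheffé's lemma, the law of $(f,\tau)$ converges in total variation. In the limit:

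- $u$ has density proportional to $u^{a-1}e^{-bu/x^2}(1+u)^{(\nu-1)/2}$;
- $\tau_2,\dots,\tau_p$ are $\text{Gamma}(a-\frac12,b)$;
- $f=\sqrt w\,(z_1+\sqrt{uG})$, and $u,\tau_2,\dots,\tau_p,z_1,G$ are independent.

We work under this limit law. With $F=E(f\mid\tau)$, Proposition A2 and (4) give

$$
\Gamma_{n,p}-1\ge\frac{E\operatorname{Var}(F\mid\omega)}{E\operatorname{Var}(f\mid\tau)}.\tag{15}
$$

**Step 2: A lower bound for the numerator.** We use the van Trees argument [5]. Let $\phi'$ denote the derivative of $\phi(e^t\tau)$ at $t=0$, and put

$$
Z=b\sum_j\tau_j-p(a-\tfrac12)-\tfrac12-\tfrac{\nu-1}2w .
$$

Integration by parts along rays gives $E(Z\phi\mid\omega)=E(\phi'\mid\omega)$ for $\phi=1,Z,F$. Hence $E(Z\mid\omega)=0$, and

$$
EZ^2=E(Z'-Z)=p(a-\tfrac12)+\tfrac12+\tfrac{\nu-1}2Ew^2 .
$$

By Cauchy-Schwarz, $E\operatorname{Var}(F\mid\omega)\ge(EF')^2/EZ^2$.

Let $\mu=E\sqrt G$. Watson's inequality [23] states that $\operatorname{Var}\sqrt G\le\frac12$, that is, $\mu^2\ge\nu-\frac12$. Therefore

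$$
F=\frac{\mu u}{\sqrt{1+u}},\qquad F'=\mu\,\frac{u(1+u/2)}{(1+u)^{3/2}},\qquad\operatorname{Var}(f\mid\tau)\le V:=\frac{u(1+u/2)}{1+u}.
$$

Note that $F'^2/V=\mu^2w(1-w/2)$.

**Step 3: Choice of $x$.** Define $c>0$ by $c(1+c)=\nu/((2a-1)p)$. Put

$$
u_0=1/c,\qquad w_0=1/(1+c),\qquad N=\tfrac{\nu-1}2w_0^2,\qquad v=u/u_0 .
$$

Choose $x$ so that $bu_0/x^2=a+\frac{\nu-1}2w_0$.

Each of $F'$, $V$ and $w$ has logarithmic derivative in $\log u$ between $0$ and $1$. The ratio of its values at $u$ and at $u_0$ therefore lies between $v\wedge1$ and $v\vee1$. So (15) gives

$$
\Gamma_{n,p}-1\ge\frac{(\nu-\frac12)\,w_0(1-w_0/2)\,\{E(v\wedge1)\}^2}{E(v\vee1)\,\big\{p(a-\frac12)+\frac12+N\,E[(v\vee1)^2]\big\}}.\tag{16}
$$

The density of $v$ is proportional to $v^{a-1}e^{-av}H(v)$, where

$$
H(v)=\exp\Big(-\tfrac{\nu-1}2\big[w_0(v-1)-\log\{1+w_0(v-1)\}\big]\Big).
$$

The factor $H$ increases on $(0,1]$ and decreases on $[1,\infty)$. Compare $v$ with the $\text{Gamma}(a,a)$ law conditionally on each of these intervals. This shows that $E(v\wedge1)$ is bounded below, and $E[(v\vee1)^2]$ is bounded above, by positive constants depending only on $a$.

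Also, $\nu w_0=(2a-1)pc$ and $N\le(a-\frac12)p$. The right side of (16) is thus at least a constant multiple of $c$. Since $\nu\ge p$, we have $c\asymp\sqrt{\nu/p}$, which proves (i).

For (ii), note that $c$ is bounded below, so $N\asymp p\to\infty$. The identity $\zeta-\log(1+\zeta)=\int_0^\zeta s(1+s)^{-1}ds$ gives

$$
H(v)\le e^{-N(v-1)^2/(2(v\vee1))}\ \text{ for all }v,\qquad H(v)\ge e^{-N(v-1)^2}\ \text{ for }|v-1|\le\tfrac12 .
$$

The normalizing constant is therefore at least of order $N^{-1/2}$, while $H$ is exponentially small in $N$ outside any neighbourhood of $1$. Hence $v\to1$ in $L^2$. The right side of (16) is then asymptotic to

$$
\frac{\nu(2w_0-w_0^2)}{(2a-1)p+\nu w_0^2}=c .
$$

Since $1+c=\frac12+\frac12\sqrt{1+4\nu/((2a-1)p)}$ and $\nu\sim n$, this proves (ii). $\square$

### 4.2. Data sets with unbounded gain

**Theorem 3.** *If $2pa>\min(n,p)$, then $\Gamma_{n,p}<\infty$. If $2pa<\min(n,p)-1$, then $\Gamma_{n,p}=\infty$.*

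*Proof.* The first claim follows from (8). For the second, put $m=\min(n,p)-1>2pa$. We construct a posterior with two components that lie at very different scales but on the same rays. By Proposition A2, we may work with $\xi=0$.

For $M>1$, put $x=M^{(m-2pa)/(\nu-1)}$. Since $\nu-1\ge m$, we have $1<x<M$ and $x/M\to0$ as $M\to\infty$. Let $s_1=\dots=s_m=M$ and $s_{m+1}=x$. Take $X_{ij}=s_i/(i+j)$ for $i\le m+1$, let the other rows be zero, and take $y=e_{m+1}$. Constants implied by $\asymp$ below do not depend on $M$ or $\tau$.

**Step 1: The two components.** Let $\tau_{(1)}\ge\dots\ge\tau_{(p)}$ be the ordered coordinates, and let $\Delta_k$ be the $k$th leading principal minor of $I+XD_\tau X^T$. Every minor of the Cauchy matrix $(1/(i+j))$ is nonzero, and $s_i^2\tau_{(i)}$ is nonincreasing in $i$. Expanding in principal minors and using Cauchy-Binet, we get, for $k\le m+1$,

$$
\Delta_k\asymp\sum_{l=0}^k\prod_{i\le l}s_i^2\tau_{(i)}\asymp\prod_{i\le k}(1+s_i^2\tau_{(i)}).
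$$

Also, $R_\tau=\Delta_m/\Delta_{m+1}$. By (2) and the choice of $x$, $\pi(\tau)$ is proportional to a function that is $\asymp\pi_1+\pi_2$, where

$$
\pi_1=M^{2pa}g(\tau)\prod_{i\le m}(1+M^2\tau_{(i)})^{-1/2},\qquad\pi_2=g(\tau)\,\tau_{(m+1)}^{(\nu-1)/2}\prod_{i\le m}(M^{-2}+\tau_{(i)})^{-1/2}.
$$

The function $\pi_2$ increases with $M$ and is bounded by the integrable function $g(\tau)\tau_{(m+1)}^{(\nu-1-m)/2}$. As a density in $\bar\tau=M^2\tau$, the function $\pi_1$ increases with $M$ and is bounded by

$$
\prod_j\bar\tau_j^{\,a-1}(1+\bar\tau_j)^{-m/(2p)}.
$$

This is integrable because $m>2pa$. Both components thus have mass $\asymp1$.

Write $\mathcal K_L=[1/L,L]^p$. Two conclusions follow.

- The posterior mass outside $\mathcal K_L\cup M^{-2}\mathcal K_L$ tends to $0$ as $L\to\infty$, uniformly in $M$.
- The densities of $\tau$ and of $M^2\tau$ on $\mathcal K_2$ are bounded below by some $\epsilon>0$ that does not depend on $M$.

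**Step 2: A test function.** Let $f=1\{\|\gamma\|^2>1/(xM)\}$, and fix $L$. On $M^{-2}\mathcal K_L$, (12) and Markov's inequality give

$$
\Pr(f=1\mid\tau)\le(p+\nu)Lx/M\to0 .
$$

Next, let $e$ be a unit vector orthogonal to the first $m$ rows of $X$. On $\mathcal K_L$, the variable $e^T\gamma$ is normal given $(\sigma^2,\tau)$, with variance at least $1/(e^TA_\tau e)\ge1/(px^2+L)$. Hence

$$
\Pr(f=0\mid\tau)\le\{(px^2+L)/(xM)\}^{1/2}\to0 .
$$

Letting $M\to\infty$ and then $L\to\infty$ shows that $E\operatorname{Var}(f\mid\tau)\to0$.

On the other hand, $h=E(f\mid\omega)$ is a scale invariant function of $\tau$ with values in $[0,1]$. Therefore

$$
E\operatorname{Var}(f\mid\omega)=E(f-h)^2\ge\epsilon\int_{\mathcal K_2}\{(1-h)^2+h^2\}\,d\tau-o(1)\ge\tfrac\epsilon2\operatorname{vol}(\mathcal K_2)-o(1).
$$

So no finite constant satisfies (6) for all $M$. $\square$

## 5. Properties of the three-block Gibbs sampler

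In this section $a>1/2$ and $\nu>4$. By [24, Theorem 1], $K$ is then trace class. Its transition density is positive, so $\|K\|<1$. Put $\rho^2=p/(p+\nu-2)$. Proposition A3 shows that

$$
Q_\sigma Q_\beta-Q=(Q_\sigma-Q)(Q_\beta-Q)\quad\text{has norm at most }\rho.\tag{17}
$$

**Theorem 4.** *Let $a>1/2$ and $\nu>4$. For all $X$, $y$ and nonzero $f\in L_0^2$,*

$$
\frac34\,T(f)\le\tilde T(f)\le\frac43\Big(1+\frac p{\nu-2}\Big)T(f).
$$

*If $X^Ty=0$ and $f=\sigma^2-E\sigma^2$, then $T(f)=1$ and $\tilde T(f)=1+p/(\nu-2)$.*

*Proof.* By (17), $\|\tilde Kf\|^2\le\|Qf\|^2+\rho^2\|f-Qf\|^2$. Since $\|K\|<1$, it follows that $\|\tilde K\|<1$. Put $u=(I-\tilde K)^{-1}f$ and $B=I-Q_\sigma Q_\beta$. Then $f=PBu$ and $\|f\|^2\tilde T(f)=\langle f,u\rangle=\langle Bu,u\rangle$.

**Lower bound.** We have

$$
2\langle Bu,u\rangle-\|Bu\|^2=\|u\|^2-\|Q_\sigma Q_\beta u\|^2=\|u-Q_\beta u\|^2+\|Q_\beta u-Q_\sigma Q_\beta u\|^2\ge\tfrac12\|Bu\|^2 .
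$$

Hence $\|Bu\|^2\le\frac43\langle f,u\rangle$. Since $QB=0$, every $v\in L_0^2$ satisfies

$$
\langle f,v\rangle=\langle Bu,v-Qv\rangle\le\|Bu\|\,\mathcal E(v)^{1/2}.
$$

By (5), $\|f\|^2T(f)\le\|Bu\|^2\le\frac43\|f\|^2\tilde T(f)$.

**Upper bound.** Put $v=u-Qu$, so that $\|v\|^2=\mathcal E(u)$ and $\langle Bu,u\rangle=\|v\|^2-\langle Q_\sigma v,Q_\beta v\rangle$. If $Q_\sigma v$ and $Q_\beta v$ are nonzero, let $v_1$ and $v_2$ be their normalizations. Then $|\langle v_1,v_2\rangle|\le\rho$ by (17), and

$$
\|Q_\sigma v\|\,\|Q_\beta v\|\le\tfrac14\langle v,v_1+v_2\rangle^2\le\tfrac{1+\rho}2\|v\|^2 .
$$

In all cases, therefore, $\langle f,u\rangle\ge\kappa\,\mathcal E(u)$, where $\kappa=1-\rho(1+\rho)/2\ge\frac34(1-\rho^2)$. Using $\kappa u$ as a test function in (5) gives $T(f)\ge\kappa\tilde T(f)$. It remains to note that $1/(1-\rho^2)=1+p/(\nu-2)$.

Finally, if $X^Ty=0$, then $R_\tau$ is constant. For $f=\sigma^2-E\sigma^2$, (3) gives $Kf=0$, and (23) below gives $\tilde Kf=\rho^2f$. $\square$

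The $L^2$ convergence rate of a chain is the spectral radius, written $\operatorname{spr}$, of its operator on $L^2_0$. The next result shows that the three-block chain can have the smaller rate.

**Theorem 5.** *Let $p=1$ and $a>1/2$, and fix $x=\|X\|>0$. Put*

$$
\delta=\frac{X^Ty}{x\sqrt{y^Ty+2\xi}}.
$$

*There is a constant $\kappa_0>0$, depending only on $a$ and $b/x^2$, such that*

$$
\operatorname{spr}(\tilde K)=\operatorname{spr}(K)-\{\kappa_0+o(1)\}\,\delta^2\qquad\text{as }n\to\infty,\ n\delta^2\to0,\ \delta\ne0 .
$$

*In particular, there are $n_0$ and $\epsilon>0$ such that $\operatorname{spr}(\tilde K)<\operatorname{spr}(K)$ whenever $n\ge n_0$ and $0<n\delta^2\le\epsilon$.*

If $y$ is pure Gaussian noise, then $n\delta^2$ converges in law to $\chi^2_1$. The reversal then occurs with probability bounded away from zero.

*Proof.* We treat $\tilde K$ as a perturbation of $K$. The leading change in the top eigenvalue turns out to be minus the expectation of a square.

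Put $\eta=x\gamma$, $u=x^2\tau$ and $w=u/(1+u)$. By (3),

$$
\eta=\sqrt w\,(z+\zeta\sqrt G),\qquad\zeta=\delta\sqrt{w/(1-\delta^2w)}.\tag{18}
$$

Let $\pi_0$ be the law of $(|\eta|,u)$ when $\delta=0$. It does not depend on $n$. By (2), the ratio of the density of $u$ to its density under $\pi_0$ is proportional to $(1-\delta^2w)^{-\nu/2}$. This ratio tends to $1$ uniformly.

**Step 1: Perturbation.** By Proposition A4, the top eigenvalue $\lambda$ of $K$ is simple, and stays separated from the rest of the spectrum. Its normalized eigenfunction $\psi$ is a function of $|\eta|$. It converges in $L^2(\pi_0)$ to a strictly increasing function $\psi_0$.

By (17), $\|\tilde K-K\|\le\rho=(\nu-1)^{-1/2}$. Standard perturbation theory for an isolated simple eigenvalue [9] now applies. It shows that $\tilde\lambda=\operatorname{spr}(\tilde K)$ is an eigenvalue of $\tilde K$, with an eigenfunction $\tilde\psi$ satisfying $\langle\tilde\psi,\psi\rangle=1$ and $\|\tilde\psi-\psi\|=O(\rho)$. Pairing the eigenvalue equation with $\psi$ gives

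$$
\tilde\lambda-\lambda=\big\langle(Q_\beta-Q)(Q_\sigma-Q)\psi,\ \tilde\psi\big\rangle.\tag{19}
$$

**Step 2: Expansion.** Let $h_j$ be the orthonormal Hermite polynomials, and put

$$
c_j(u)=E_z[\psi(\sqrt w|z|)h_j(z)],\qquad\Lambda(u)^2=\sum_jc_j(u)^2 .
$$

The odd coefficients vanish, and $E\Lambda^2=O(1)$. Since $E\,h_j(z+\mu)=\mu^j/\sqrt{j!}$, equation (18) gives

$$
Q_\sigma\psi=c_0+\frac{c_2\zeta^2G}{\sqrt2}+\Psi,\qquad\Psi=\sum_{j\ge2}\frac{c_{2j}(\zeta^2G)^j}{\sqrt{(2j)!}}.
$$

By Cauchy-Schwarz, $(\partial_G\Psi)^2\le\Lambda^2\zeta^8G^2e^{\zeta^2G}$. The Poincaré inequality $\operatorname{Var}\phi(G)\le2E[G\phi'(G)^2]$ for the $\chi^2$ law then gives $\|\Psi-Q\Psi\|=O(\delta^4\nu^{3/2})$. By (17),

$$
\|(Q_\beta-Q)(\Psi-Q\Psi)\|=O(\delta^4\nu)=o(\delta^2).
$$

Conditioning on $(\beta,\tau)$ is the same as conditioning on $(z/\sqrt G,u)$. This pair is independent of $G+z^2\sim\chi^2_{\nu+1}$. Hence

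$$
Q_\beta(G-\nu)=1-\frac{(\nu+1)z^2}{G+z^2}.
$$

The right side has bounded fourth moment and differs from $1-z^2=-\sqrt2\,h_2(z)$ by $o(1)$ in probability, hence also in $L^2$. Also, $\zeta^2/\delta^2\to w$ uniformly. We obtain

$$
\delta^{-2}(Q_\beta-Q)(Q_\sigma-Q)\psi=-w\,c_2(u)\,h_2(z)+o(1)\quad\text{in }L^2.\tag{20}
$$

**Step 3: The sign.** With $\mu=\zeta\sqrt G$, a Gaussian change of measure gives

$$
E[h_2(z)\psi\mid u,G]=E_z\big[\psi(\sqrt w|z|)\,h_2(z-\mu)e^{\mu z-\mu^2/2}\big]=c_2(u)+O\big(\Lambda(u)|\mu|e^{\mu^2}\big).
$$

Since $\nu\delta^2\to0$, we have $E(|\mu|e^{\mu^2}\mid u)\to0$ uniformly in $u$. By (19) and (20),

$$
\frac{\tilde\lambda-\lambda}{\delta^2}=-E[w\,c_2(u)^2]+o(1)\ \longrightarrow\ -\kappa_0,\qquad\kappa_0=\tfrac12E_{\pi_0}\big[w\operatorname{Cov}_z\{\psi_0(\sqrt w|z|),z^2\}^2\big].
$$

The covariance is positive because $\psi_0$ is strictly increasing. Thus $\kappa_0>0$. $\square$

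## 6. Discussion

By (7) and (9), the gain of the sandwich step is at most $2$ whenever

$$
\nu\le2(2a-1)p-4.\tag{21}
$$

Since $T^*\ge1$, the asymptotic variance then falls by a factor of at most $(4T^*-1)/(2T^*-1)\le3$. Zhang and Khare [24, Section 6.3] report that their extra step costs at least twice as much as the other steps, which at least triples the cost of an iteration. At that cost, under (21), the sandwich step cannot reduce the asymptotic variance per unit time for any function on any data set. Cheaper implementations, such as those based on the spectral method in [3], could change this balance.

The two simulations in [24] use $a=0.75$ and $\alpha=0$, with $(n,p)=(10,15)$ and $(15,10)$. For these sizes, (9) bounds the gain by $1.98$ and $2.80$, respectively, whatever the data. For any fixed $a>0$, (9) also gives $\Gamma_{n,p}\le1+1/(2a)+o(1)$ as $p/n\to\infty$.

Our results have the following limits.

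- Theorems 2 and 3 concern the most favourable function and data set. We do not claim that the spectral gap improves by the same factor.
- The exact constant is established only in the regime of Theorem 2(ii).
- We have not decided whether $\Gamma_{n,p}$ is finite when $\min(n,p)-1\le2pa\le\min(n,p)$.
- The reversal in Theorem 5 is proved for $p=1$, and its size is $O(1/n)$. It rules out a universal ordering of the rates. Theorem 4 shows that choosing $\Phi$ over $\tilde\Phi$ still costs at most a factor $4/3$ in summed autocorrelation.

## Appendix

**Proposition A1.** *Let $e^{-U}$ be a smooth positive probability density on $\mathbb R$, and suppose that $C=U''-U'\ge\kappa>0$. Let $F$ be bounded and continuously differentiable.*

*(i) If $\kappa>1$, then $\operatorname{Var}F\le E[F'^2/(C-1)]$.*

*(ii) In all cases, $\operatorname{Var}F\le\{1+4(1+1/\kappa)^2\}E[F'^2/C]$.*

Part (i) is the Brascamp-Lieb inequality [2] in the variable $e^t$. We prove both parts by the usual $L^2$ duality argument.

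*Proof.* For $\phi\in C_c^\infty$, put $\mathcal D\phi=U'\phi-\phi'$. A function orthogonal to every $\mathcal D\phi$ has zero distributional derivative. So the functions $\mathcal D\phi$ are dense among the mean zero functions.

Also, $E[F\,\mathcal D\phi]=E[F'\phi]$. By Cauchy-Schwarz, if a positive function $V$ satisfies $E[V\phi^2]\le E(\mathcal D\phi)^2$ for all $\phi$, then $\operatorname{Var}F\le E[F'^2/V]$.

Integration by parts gives

$$
E(\mathcal D\phi)^2=E[\phi'^2+U''\phi^2]=E(\phi'+\phi)^2+E[(C-1)\phi^2].\tag{22}
$$

This proves (i).

For (ii), choose $t_0$ with $U'(t_0)=0$, which exists because $e^{-U}$ is integrable. Then $U'(t)=\int_{t_0}^te^{t-s}C(s)\,ds$. Put $\chi(t)=\operatorname{sign}(t-t_0)(1-e^{-|t-t_0|})$. We have

$$
\chi U'+\chi'\ge\kappa\chi^2+(1-|\chi|)^2\ge\frac{\kappa}{1+\kappa}.
$$

Since $|\chi|\le1$,

$$
\|\phi\|\,\|\mathcal D\phi\|\ge E[\chi\phi\,\mathcal D\phi]=\tfrac12E[(\chi U'+\chi')\phi^2]\ge\frac{\kappa}{2(1+\kappa)}\|\phi\|^2 .
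$$

Thus $E\phi^2\le4(1+1/\kappa)^2E(\mathcal D\phi)^2$. Adding this to the inequality $E[(C-1)\phi^2]\le E(\mathcal D\phi)^2$ from (22) proves (ii). $\square$

**Proposition A2.** *Suppose that $\Gamma_{n,p}<\infty$. Let $V$ be a function of $\theta$, and suppose that along a sequence of data sets of size $(n,p)$ the law of $(V,\tau)$ converges in total variation to $\Pi$. Then every square integrable function $f$ of $V$ satisfies*

$$
E_\Pi\operatorname{Var}(f\mid\omega)\le\Gamma_{n,p}\,E_\Pi\operatorname{Var}(f\mid\tau).
$$

*This applies in particular when $V=\gamma$ and $\Pi$ is given by (2) and (3) with $\xi=0$ and $y\ne0$.*

*Proof.* If $|f|\le1$, each expected conditional variance is the minimum of $E(f-h)^2$ over functions $|h|\le1$ of the conditioning variable. It is therefore continuous in total variation, and (6) passes to the limit. General $f$ follows by truncation.

For the last claim, replace $y$ by $Yy$. For the law of $(\gamma,\tau)$, this is equivalent to replacing $\xi$ by $\xi/Y^2$. As $Y\to\infty$, the right side of (2) increases to its value at $\xi=0$. That limit is integrable, since $1/R_\tau$ grows at most linearly in $\tau$. The conditional density of $\gamma$ converges by (3), and Scheffé's lemma applies. $\square$

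**Proposition A3.** *If $\nu>4$, then $\|(Q_\sigma-Q)(Q_\beta-Q)\|^2\le p/(p+\nu-2)$.*

*Proof.* Fix $\tau$. On functions of $\sigma^2$, the operator $Q_\sigma Q_\beta$ is the positive self-adjoint Markov operator of the recursion

$$
\sigma^2\mapsto(R_\tau+\sigma^2\chi_p^2)/\chi^2_{p+\nu},\tag{23}
$$

with independent $\chi^2$ variables (compare [18]). It multiplies Lipschitz constants by at most $\rho^2=p/(p+\nu-2)$. Since $\sigma^2$ has finite variance, the $m$th iterate of a centred Lipschitz function has norm $O(\rho^{2m})$. Such functions are dense, so the spectral theorem bounds the operator norm on centred functions by $\rho^2$. That norm is the square of the norm in the statement, conditionally on $\tau$. Integrating over $\tau$ completes the proof. $\square$

**Proposition A4.** *In the limit of Theorem 5, the two largest eigenvalues of $K$ converge to distinct limits. With a suitable sign, the normalized top eigenfunction is a function of $|\eta|$ that converges in $L^2(\pi_0)$ to a strictly increasing function.*

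*Proof.* Write $t=|\eta|$. The range of $K$ consists of functions of $t$. The nonzero eigenvalues of $K$, together with $1$, are the squared singular values of the kernel $k(t,u)=\pi(t,u)/\sqrt{\pi(t)\pi(u)}$. The associated singular functions are the eigenfunctions multiplied by $\sqrt{\pi(t)}$.

Let $\varphi_u$ be the $\mathcal N(0,u)$ density and $g_0$ the prior density of $u$. With $s=\sqrt{y^Ty+2\xi}/\sigma$, the density of $(\eta,s,u)$ is proportional to

$$
s^{\nu-1}e^{-s^2/2+\delta s\eta-\eta^2/2}\varphi_u(\eta)g_0(u).
$$

Hence $\pi(t,u)=\pi_0(t,u)L(t)/Z_0$, where $L(t)=E\cosh(\delta t\sqrt G)$ and $1\le Z_0\le(1-\delta^2)^{-\nu/2}$. In particular, $Z_0\to1$. Also, $L(t)\to1$ pointwise, and

$$
1\le L(t)\le(1-2\delta^2)^{-\nu/2}e^{t^2/4}.
$$

Moreover, $k^2=k_0^2\,L(t)(1-\delta^2w)^{\nu/2}$, where

$$
k_0^2=\frac{2e^{-t^2/2}(1+u)^{1/2}\varphi_u(t)^2g_0(u)}{\int\varphi_v(t)g_0(v)\,dv}.
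$$

If the column norm is $x/\sqrt2$ instead of $x$, then in the same variables the factor $e^{-t^2/2}(1+u)^{1/2}$ becomes $e^{-t^2/4}(1+u/2)^{1/2}$. The resulting function is integrable, because the corresponding chain is trace class [24, Theorem 1]. So $e^{t^2/4}k_0^2$ is integrable, and $k\to k_0$ in $L^2$ by dominated convergence.

It remains to study the limit, for which we use a classical total positivity argument (see [8]). The kernel $k_0$ equals $e^{-t^2/(2u)}$ times positive functions of $t$ alone and $u$ alone. Its $2\times2$ minors at ordered points are therefore positive. By Cauchy-Binet, the second exterior power of the limiting operator has a strictly positive kernel on $\{t_1<t_2\}$.

A compact positive semidefinite operator with a strictly positive kernel has a simple top eigenvalue and a positive top eigenfunction [20, Theorem XIII.43]. Here the top eigenfunctions are the functions $\psi_0(t_2)-\psi_0(t_1)$, where $\psi_0$ is a top mean zero eigenfunction of the limiting chain. So $\psi_0$ is unique up to scale, and it can be taken strictly increasing.

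Convergence of $k$ now gives convergence of the eigenvalues, and $\psi\sqrt{\pi(t)}\to\psi_0\sqrt{\pi_0(t)}$ in $L^2(dt)$. Finally, $\pi_0(t)/\pi(t)=Z_0/L(t)$ is bounded and tends to $1$ pointwise. Hence $\psi\to\psi_0$ in $L^2(\pi_0)$. $\square$
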